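# When does projection improve a truncated direction estimator that may point backwards?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a direction in $\mathbb R^p$ is known to lie in a convex subset of the unit sphere, and that an estimator with a symmetric unimodal distribution is reported with the correct sign only with probability $\varepsilon$. Kanika and Kumar [*Bernoulli* **22** (2016) 2521–2547] showed, under a shape condition, that on the circle projection onto the constraint improves such an estimator whenever $\varepsilon\ge1/2$. We determine the critical value of $\varepsilon$ in every dimension. It is $1/2$ on the circle, with no shape condition, and exactly $(p+1)/(p+3)$ for $p\ge3$. Thus on the ordinary sphere the sign must be right two times out of three. Under rotational symmetry the critical odds $\varepsilon/(1-\varepsilon)$ are of order $\sqrt p$ instead of $p$. Even for von Mises–Fisher mixtures the circular result fails for every $p\geq3$, and the critical value tends to one.

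## 1. Introduction

When a Euclidean parameter is restricted to a closed convex set, projecting an estimator onto that set never moves it away from the parameter. This fact underlies much of the theory of restricted estimation; see [7, 8, 10]. It is false for directions. Let $\mathbb S_{p-1}$ be the unit sphere of $\mathbb R^p$, and consider estimating $\nu\in\mathcal A\subset\mathbb S_{p-1}$ under the loss
$$\mathsf L(\nu,\delta)=1-\langle\nu,\delta\rangle ,$$
with risk $\mathsf R(\nu,\delta)$. Even for convex $\mathcal A$, an estimate near $-\nu$ may be projected to a point still nearer to $-\nu$. Whether projection helps therefore depends on the distribution of the estimator.

Kanika and Kumar [5] studied this problem for $p=2$. They showed that projection always helps on arcs of length at most $2\pi/3$. For arcs of length up to $\pi$ they treated symmetric unimodal distributions, and also mixtures of such a distribution with its antipodal image. For mixtures they required weight $\varepsilon\ge1/2$ on the correct mode, together with a monotonicity condition that von Mises densities satisfy. They proposed extending their results to higher dimensions.

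On higher-dimensional spheres, the projection is described by Bauschke, Bui and Wang [2]. Its obtuse angle property, valid within distance $\pi/2$ of the set, can be found in [3, Proposition 2.14]. Kabluchko [4] obtained extremal results for projections of uniform and Gaussian vectors onto cones. These results do not compare the gain near $\nu$ with the harm near $-\nu$, and we know of no such comparison beyond [5].

Antipodal mixtures describe estimators that find an axis but may mistake its orientation. We ask how often the orientation must be right for projection to be safe. One might expect that being right more often than wrong suffices, as on the circle. In fact, for $p\ge3$, odds of $(p+1)/2$ to one are necessary and sufficient.

The paper is organized as follows. Section 2 contains the definitions and the geometric lemmas. Section 3 gives the critical weight and its applications. Section 4 treats rotationally symmetric and von Mises–Fisher distributions. Proofs are in the Appendix.

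## 2. Definitions and preliminary results

Throughout, $n=p-1\geq1$ and $\mathbb S=\mathbb S_{p-1}$.

### 2.1. Convexity and projection

**Definition 2.1.** A nonempty set $\mathcal A\subset\mathbb S$ is *closed convex* if $\mathcal A=K\cap\mathbb S$ for a closed convex cone $K$. A *projection* $P(x)$ of $x$ is a measurably chosen point of $\mathcal A$ attaining $h(x)=\max_{a\in\mathcal A}\langle x,a\rangle$.

Let $K^\circ=\{\ell:\langle\ell,a\rangle\le0\text{ for all }a\in K\}$ and $\sigma(x)=\operatorname{dist}(x,K)$. For $x\in\mathbb S$,
$$\sigma(x)^2=1-h(x)_+^2,\qquad \sigma(x)\ge\langle\ell,x\rangle\quad\text{for every unit }\ell\in K^\circ. \tag{2.1}$$
If $h(x)>0$, the point of $K$ nearest to $x$ is $h(x)P(x)$, so $x-h(x)P(x)\in K^\circ$ (see [2]). In that case
$$h(x)\langle P(x),\nu\rangle\ge\langle x,\nu\rangle\qquad\text{for all }\nu\in\mathcal A. \tag{2.2}$$

### 2.2. Antipodal mixtures

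Each unit vector $u\perp\nu$ determines a *meridian*
$$x_t=x_t(u)=\nu\cos t+u\sin t,\qquad 0\le t\le\pi.$$

**Definition 2.2.** A density $f$ with respect to surface measure is *unimodal* about $\nu$ if $f(x_t(u))$ is nonincreasing in $t\in(0,\pi)$ for every $u$. It is *symmetric* if $f(x_t(u))=f(x_t(-u))$. It is *rotationally symmetric* if $f(x_t(u))$ does not depend on $u$.

We consider estimators $\delta$ whose density, when the parameter is $\nu$, is
$$\varepsilon f(x)+(1-\varepsilon)f(-x). \tag{2.3}$$

**Definition 2.3.** A weight $\varepsilon\in[0,1]$ is *safe* for a class of densities if $\mathsf R(\nu,P(\delta))\le\mathsf R(\nu,\delta)$ for every closed convex $\mathcal A$, every $\nu\in\mathcal A$ and every $f$ of that class about $\nu$.

### 2.3. Gain and harm along a meridian

Fix a closed convex $\mathcal A$, a point $\nu\in\mathcal A$ and a meridian. The gain from projecting $x_t$, and the harm from projecting its mirror image $x_{\pi-t}$, are
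$$G(t)=\langle P(x_t),\nu\rangle-\cos t,\qquad H(t)=-G(\pi-t).$$
Put
$$I(r)=\int_0^rG(t)\sin^{n-1}t\,dt,\qquad J(r)=\int_0^rH(t)\sin^{n-1}t\,dt .$$
A subscript $u$ indicates the meridian when necessary.

**Lemma 2.1.** *We have $I\ge0$ on $[0,\pi]$, and $I\equiv0$ only if the meridian lies in $\mathcal A$. Further, $J\le I$ on $[\pi/2,\pi]$. If $p=2$, then $J\le I$ on all of $[0,\pi]$.*

The next inequality is the main step of the paper.

**Lemma 2.2.** *If $p\ge3$, then $J(r)\le\frac{p+1}{2}I(r)$ for all $r\in[0,\pi]$.*

In high dimensions, averaging over meridians gives a smaller constant.

**Lemma 2.3.** *Let $p\ge3$ and let $u$ be uniformly distributed. Then $\mathsf E H_u(t)\le7\sqrt n\,\mathsf E G_u(t)$ for $0<t<\pi/2$.*

### 2.4. Concentrated estimators

Our counterexamples come from a pair of Euclidean problems, one at each pole. Identify $\nu^\perp$ with $\mathbb R^n$. Given any family of vectors $a_i\in\mathbb R^n$ and numbers $c_i\ge0$, put
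$$A=\{z:\langle a_i,z\rangle\le c_i\ \forall i\},\qquad B=\{z:\langle a_i,z\rangle\le-c_i\ \forall i\},$$
$$\mathcal A_\eta=\{x\in\mathbb S:\langle a_i,x\rangle\le\eta c_i\langle\nu,x\rangle\ \forall i\},\qquad\eta>0.$$
Write $\Pi_C$ for Euclidean projection onto $C$, and $\Delta_C(z)=|z|^2-|\Pi_Cz|^2$.

**Lemma 2.4.** *Assume $B\ne\emptyset$, and let $X_\eta$ have density $f_\eta$. Suppose that, as $\eta\to0$, the vectors $(X_\eta-\nu)/\eta$ have uniformly integrable squared norms and converge in law to $Z\in\mathbb R^n$, where $Z\overset d=-Z$. If*
$$\varepsilon\,\mathsf E\Delta_A(Z)<(1-\varepsilon)\,\mathsf E\Delta_B(Z),$$
*then for small $\eta$, projection onto $\mathcal A_\eta$ strictly increases the risk at $\nu$ of the estimator (2.3) with $f=f_\eta$.*

We use two families of densities.

- The uniform density on $\{x_t(u):t\le\eta M,\ u\in U\}$, with $U=-U$ open and nonempty, gives $Z$ uniform on $\{tu:0\le t\le M,\ u\in U\}$.
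- The von Mises–Fisher density proportional to $e^{\kappa\langle\nu,x\rangle}$, with $\kappa=\eta^{-2}$, gives a standard normal $Z$.

## 3. The critical mixing weight

**Theorem 3.1.** *Let $\varepsilon_2=1/2$ and*
$$\varepsilon_p=\frac{p+1}{p+3}\qquad(p\ge3).$$
*A weight $\varepsilon$ is safe for the symmetric unimodal densities on $\mathbb S_{p-1}$ if and only if $\varepsilon\ge\varepsilon_p$.*

*The risk is strictly reduced if $\varepsilon>\varepsilon_p$, $\mathcal A\neq\mathbb S$ and $f$ is strictly decreasing along meridians. For $\varepsilon=1$ the symmetry of $f$ is not needed.*

For $p=2$ this removes the monotonicity assumption from condition (C2) of [5, Lemma 2.5]. The circle is exceptional, since the general formula would give $3/5$. Below $\varepsilon_p$, an intersection of at most four hemispheres already gives a counterexample.

**Remark 3.1.** Without symmetry no $\varepsilon<1$ is safe. Let $\mathcal A$ be a hemisphere with $\nu$ on its boundary, and let $f$ be uniform on $\{x\in\mathcal A:\langle x,\nu\rangle\ge0\}$. Projection fixes the first component of (2.3) and almost surely moves the second towards $-\nu$.

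### 3.1. Applications of Theorem 3.1

**Example 3.1 (Restricted maximum likelihood).** Let $T$ be the sum of a von Mises–Fisher sample with mean direction $\nu\in\mathcal A\ne\mathbb S$ and known concentration $\kappa>0$. Under uniform sampling, $T/|T|$ is uniform and independent of $|T|$. Hence in the model $T/|T|$ has density proportional to $\mathsf E_0\,e^{\kappa|T|\langle\nu,x\rangle}$, where $\mathsf E_0$ refers to uniform sampling. This density decreases strictly along meridians.

The projection of $T/|T|$ maximizes the likelihood over $\mathcal A$. So the restricted maximum likelihood estimator has strictly smaller risk than the unrestricted one, for every proper closed convex constraint, dimension and sample size.

**Example 3.2 (Uncertain polarity).** Let $p=3$, and suppose that the whole sample of Example 3.1 is reversed with probability $1-\varepsilon$, independently of its values. Projection still improves the sample mean direction if reversal has probability less than $1/3$.

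The same holds for any estimator which, before reversal, has Kent's density [6]. This is proportional to $\exp(\kappa\cos t+\beta\sin^2t\cos2\phi)$, where $\phi$ is the longitude and $0\le2\beta<\kappa$.

## 4. Rotationally symmetric estimators

The risk difference is affine in $\varepsilon$, and $\varepsilon=1$ is safe. So the safe weights of any class of unimodal densities form a closed interval with right endpoint $1$. Call the value of $\varepsilon/(1-\varepsilon)$ at its left endpoint the *critical odds*.

Let $O_p^{\rm rot}$ be the critical odds for rotationally symmetric unimodal densities, and $O_p^{\rm F}$ those for von Mises–Fisher densities. Both are at most $(p+1)/2$ by Theorem 3.1.

**Theorem 4.1.** *For every $p\ge3$,*
$$1<O_p^{\rm F}\le O_p^{\rm rot}\le7\sqrt{p-1}.$$
*As $p\to\infty$,*
$$O_p^{\rm rot}\ge\Big(\frac25+o(1)\Big)\sqrt p,\qquad O_p^{\rm F}\ge\Big(\frac15+o(1)\Big)\sqrt{\frac p{\log p}}.$$

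Von Mises–Fisher densities satisfy the monotonicity assumption in (C2). Hence that condition is insufficient on every sphere other than the circle. Moreover, no fixed $\varepsilon<1$ is safe for these densities in all dimensions.

## 5. Concluding remarks

Of the two distributional conditions in [5], unimodality remains sufficient in all dimensions, while the mixture condition must be replaced by $\varepsilon\ge(p+1)/(p+3)$. Under rotational symmetry we have found the order of the critical odds but not their exact value. For von Mises–Fisher mixtures our upper and lower bounds differ by a factor of order $\sqrt{\log p}$.

## Appendix

### A.1. Proof of Lemma 2.1

The function $g(t)=1-h(x_t)$ is Lipschitz. The function $t'\mapsto h(x_{t'})-\langle x_{t'},P(x_t)\rangle$ is minimal at $t'=t$, so $g'(t)=-\langle\dot x_t,P(x_t)\rangle$ almost everywhere. This is the usual differentiation of a support function [9]. Since $\nu=x_t\cos t-\dot x_t\sin t$,
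$$G(t)=g'(t)\sin t-g(t)\cos t\quad\text{a.e.}$$
For Lipschitz $\gamma$, define
$$\begin{aligned}\Phi_r[\gamma]&=\int_0^r(\gamma'\sin t-\gamma\cos t)\sin^{n-1}t\,dt\\&=\gamma(r)\sin^nr-(n+1)\int_0^r\gamma\cos t\,\sin^{n-1}t\,dt.\end{aligned}\tag{A.1}$$
Then $I(r)=\Phi_r[g]$ and $J(r)=\Phi_r[g(\pi-\cdot)]$.

For $t<\pi/2$ we have $h(x_t)\ge\cos t>0$, and (2.2) gives $G(t)\ge0$. So $I\ge0$ on $[0,\pi/2]$.

We next use a reflection, as in two-point symmetrization [1]. Let $t\le\pi/2$ and $Q=P(x_{\pi-t})$. The point $Q^*=Q+2(-\langle Q,\nu\rangle)_+\nu$ lies in $\mathcal A$, and $\langle x_t,Q^*\rangle\ge\langle x_{\pi-t},Q\rangle$. Hence $g(t)\le g(\pi-t)$. For $r\ge\pi/2$ and $r'=\pi-r$, (A.1) now gives
$$I(r)-I(r')=\{g(r)-g(r')\}\sin^nr+(n+1)\int_{r'}^{\pi/2}\{g(\pi-t)-g(t)\}\cos t\,\sin^{n-1}t\,dt\ge0.$$
Thus $I\ge0$ everywhere, and $J(r)=I(r')-I(\pi)\le I(r)$.

If $I\equiv0$, then $(g/\sin t)'=G/\sin^2t=0$ almost everywhere. Since $0\le g\le1-\cos t$, this forces $g\equiv0$, so the meridian lies in $\mathcal A$.

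Finally let $p=2$ and $t<\pi/2$. It suffices to show $H(t)\le G(t)$, and we may assume $H(t)>0$. Then $Q=P(x_{\pi-t})$ is at an angle $\rho<t$ from $-\nu$, and $x_{\pi-t}\notin\mathcal A$. If $\mathcal A=\{\pm\nu\}$, then $G(t)=H(t)$. Otherwise $\mathcal A$ is an arc of length at most $\pi$ which extends at least $\pi-\rho$ from $\nu$ in the direction $-u$. It therefore extends at most $\rho$ in the direction $u$, and $G(t)\ge\cos\rho-\cos t=H(t)$. ∎

### A.2. Angles at which the harm exceeds twice the gain

This subsection prepares the proofs of Lemmas 2.2 and 2.3. Let $p\ge3$, and suppose that $r\in(0,\pi/2)$ satisfies $H(r)>2G(r)$. Write
$$s=\sin r,\quad k=\cos r,\quad h=h(x_r),\quad \tilde h=h(x_{\pi-r}),\quad\sigma=\sigma(x_r),\quad T=\sigma/h,$$
$$y=\langle P(x_r),\nu\rangle=k+G(r),\qquad \tilde y=-\langle P(x_{\pi-r}),\nu\rangle=k+H(r).$$
By (2.2), $y\ge k/h$. Putting $Y=\sqrt{y^2-k^2}$, we therefore have
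$$kT\le Y,\qquad \tilde y>y,\qquad \tilde y^2-k^2>2Y^2. \tag{A.2}$$

**(i) A supporting half-space.** We claim that $\tilde h>0$. Otherwise $h-2ky=\langle x_{\pi-r},P(x_r)\rangle\le0$, which with $hy\ge k$ gives $y^2\ge1/2$. Also $\langle x_{\pi-r},P(x_{\pi-r})\rangle\le0$ gives $k\tilde y\le s\sqrt{1-\tilde y^2}$, so $\tilde y\le s$. Then $\tilde y^2-k^2\le1-2k^2\le2Y^2$, contradicting (A.2).

Since $H(r)>0$, we have $x_{\pi-r}\notin\mathcal A$. Normalizing $x_{\pi-r}-\tilde hP(x_{\pi-r})$ gives a unit vector of $K^\circ$, which we write as
$$\ell=\lambda u-c\nu+\omega e,\qquad c,\omega\ge0,$$
with $e$ a unit vector orthogonal to $u$ and $\nu$. Put $\lambda=\varrho\cos\tau$ and $c=\varrho\sin\tau$, where $\varrho=\sqrt{1-\omega^2}$ and $\tau\in[0,\pi]$. Define
$$\sigma_0(t)=\langle\ell,x_{\pi-t}\rangle=\varrho\sin(t+\tau),\qquad h_0=\sqrt{1-\sigma_0^2},\qquad y_0(t)=\frac{\cos t-c\,\sigma_0(t)}{h_0(t)}.$$
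Then $\sigma_0(r)>0$, $h_0(r)=\tilde h$ and $y_0(r)=\tilde y$.

The inequality $\tilde y>k$ reads $k(1-\tilde h)>c\,\sigma_0(r)$. Multiplying by $(1+\tilde h)/\sigma_0(r)$ and rearranging gives $s\varrho\cos(r+\tau)>c\tilde h$. Together with $\sigma_0(r)>0$, this shows that $r+\tau<\pi/2$. Since $\tilde h\ge\cos(r+\tau)$, it also shows that $\tau<r$. Hence $\lambda>0$, and both
$$v=\tan\tau/\tan r,\qquad w=\tan\tau\,\tan r$$
lie in $[0,1)$. Put
$$m=\langle\ell,x_r\rangle=\lambda s(1-v),\qquad b=\langle\ell,\dot x_r\rangle=\lambda k(1+w).$$
Then $0<m\le\sigma$ and $m^2+b^2+\omega^2=1$.

For $t\le r$, let $E(t)=\cos(t+\tau)/h_0(t)$. The identity
$$(\cos t-c\sigma_0)^2-(\cos^2t-c^2)h_0^2=(\sigma_0\cos t-c)^2=\varrho^2\sin^2t\,\cos^2(t+\tau)$$
gives the first of the relations
$$y_0(t)^2-\cos^2t=\varrho^2\{E(t)^2\sin^2t-\sin^2\tau\},\qquad E(t)^2\le1-\omega^2\sin^2(t+\tau). \tag{A.3}$$
The second holds because $1-E(t)^2=\omega^2\sin^2(t+\tau)/h_0^2$. Writing $E=E(r)\le1$, we obtain
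$$2Y^2<\tilde y^2-k^2\le\varrho^2E^2(s^2-\sin^2\tau)=E^2\lambda s(1+v)m. \tag{A.4}$$

**(ii) The constraint on $P(x_r)$.** Write $P(x_r)/h=x_r-V\dot x_r+We'$, where $W\ge0$ and $e'$ is a unit vector orthogonal to $u$ and $\nu$. Then $V=(y/h-k)/s$. From $\langle\ell,P(x_r)\rangle\le0$ and $2ky/h\le y^2+k^2/h^2$ we get
$$V^2+W^2=T^2,\qquad m\le bV+\omega W,\qquad V\le\frac{Y^2+k^2T^2}{2ks}. \tag{A.5}$$
In particular, by (A.2),
$$m\le\frac{bY^2}{ks}+\frac{\omega Y}{k}. \tag{A.6}$$

**(iii) The range of $r$.** Put $\psi=\omega/\tilde h$, so that $\varrho^2E^2=1-\psi^2$. Also put
$$a=\frac{(1+v)(1+w)}{2(1+vw)},\qquad\text{so that}\qquad 1-a=\frac{(1-v)(1-w)}{2(1+vw)}.$$
Since $\cos^2\tau=1/(1+vw)$,
$$\frac{E^2\lambda(1+v)b}{k}=2a(1-\psi^2),\qquad \frac{\omega E}{k}=\frac{\psi(1-w)}{\sqrt{1+vw}}. \tag{A.7}$$
Insert the bound (A.4) for $Y$ in (A.6) and divide by $m$. This gives
$$1-a+a\psi^2<\psi(1-w)\sqrt{\frac{1+v}{2(1-v)(1+vw)}}.$$
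The left side is at least $2\psi\sqrt{a(1-a)}$. Squaring yields $2(1-v)^2(1+w)<(1-w)(1+vw)$, that is,
$$N(w):=vw^2+(1-v)(3-2v)w+2(1-v)^2-1<0.$$
The polynomial $N$ increases on $[0,\infty)$. So $N(0)<0$, which gives $v>1/4$. Moreover,
$$N(4v^2-v)=4v^2(1+v)(2v-1)^2+(1-v)(3v-1)^2\ge0.$$
Hence $\tan^2r=w/v<4v-1$. We also have $\tan^2r<1/v$, and the two bounds together imply $\tan^2r<2$. Thus
$$k^2>\frac1{4v},\qquad k^2>\frac13. \tag{A.8}$$

### A.3. Proof of Lemma 2.2

Let $q=(n+2)/2\ge2$, and suppose that $J>qI$ somewhere. By Lemma 2.1 this happens at a point of $(0,\pi/2)$. Integrating $(H-qG)\sin^{n-1}t$ from the last preceding zero of $J-qI$, we find $r\in(0,\pi/2)$ with
$$J(r)>qI(r)\qquad\text{and}\qquad H(r)>qG(r)\ge2G(r).$$
All of Section A.2 applies to this $r$. Note from (A.1) that increasing $\gamma$ on $[0,r]$, with $\gamma(r)$ fixed, decreases $\Phi_r[\gamma]$.

**(i) A lower bound for $I(r)$.** For $t\le r$, the vector $x_t-(\sin t/s)x_r$ is a nonnegative multiple of $\nu\in K$. Hence $\sigma(x_t)\le\sigma\sin t/s$, and
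$$g(t)\le1-\sqrt{1-\sigma^2\sin^2t/s^2},$$
with equality at $r$. Applying $\Phi_r$ and substituting $z=\sin t/s$ gives
$$I(r)\ge s^n\int_0^1\{(1-\sigma^2z^2)^{-1/2}-1\}z^{n-1}dz.$$
Expansion in powers of $\sigma^2$ shows that $n+2$ times this integral is nondecreasing in $n$. At $n=2$ that product equals $2(1-h)/(1+h)$. Therefore
$$qI(r)\ge s^n\,\frac{1-h}{1+h}. \tag{A.9}$$

**(ii) An upper bound for $J(r)$.** By (2.1), $g(\pi-t)\ge1-h_0(t)$ on $[0,r]$, with equality at $r$. Since $h_0\cos t-h_0'\sin t=y_0$,
$$J(r)\le\int_0^r(y_0-\cos t)\sin^{n-1}t\,dt.$$
Let $\vartheta=\min\{1,(1+v)^2\omega^2\}$. Using (A.3) and then $\tan\tau\ge v\tan t$, we find
$$\begin{aligned}y_0-\cos t\le\frac{y_0^2-\cos^2t}{2\cos t}&\le\frac{\lambda^2\cos t}{2}\{\tan^2t-\tan^2\tau-\omega^2\sin^2t\,(\tan t+\tan\tau)^2\}\\&\le\frac{\lambda^2\cos t}{2}\{(1-\vartheta)\tan^2t+\vartheta\sin^2t-\tan^2\tau\}.\end{aligned}$$

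Let $D(x)=n+2-(n+1)x^2$. For $0\le x\le s$, (A.8) gives $(n+1)(1-x^2)>1$, so
$$\frac{d}{dx}\frac{x^{n+2}}{D(x)}-\frac{x^{n+1}}{1-x^2}=\frac{x^{n+3}\{(n+1)(1-x^2)-1\}}{(1-x^2)D(x)^2}\ge0.$$
Integrating with $x=\sin t$, and writing $D=D(s)=1+(n+1)k^2$, we get
$$\frac{J(r)}{s^n}\le\frac{\lambda^2s^2}{2}\Big(\alpha-\frac{v^2}{nk^2}\Big),\qquad \alpha=\frac{1-\vartheta}{D}+\frac{\vartheta}{n+2}=\frac1D\Big(1-\frac{n+1}{n+2}\vartheta s^2\Big).$$
Put $\beta=1/\alpha-nk^2$. Then $\beta\ge2-s^2+\frac34\vartheta Ds^2>0$. The Cauchy–Schwarz inequality gives
$$\alpha=\frac1{nk^2+\beta}\le\frac{v^2}{nk^2}+\frac{(1-v)^2}{\beta},$$
and so $J(r)/s^n\le m^2/(2\beta)$.

By (A.8), $D>2$ and
$$D(1+v)^2\ge\Big(1+\frac3{4v}\Big)(1+v)^2\ge\frac52+\frac{11v}4+\frac3{4v}\ge\frac{5+\sqrt{33}}2>\frac{16}3 .$$
Thus $\frac34\vartheta D\ge\min\{1,4\omega^2\}$, and $\beta\ge2-s^2(1-4\omega^2)_+$. We conclude that
$$\frac{J(r)}{s^n}\le\frac{(1+\theta)m^2}{4},\qquad \theta:=\frac{s^2(1-4\omega^2)_+}{2-s^2}<1. \tag{A.10}$$

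**(iii) The contradiction.** By (A.9) and (A.10), the number $U=(1-h)/(1+h)$ satisfies $U<(1+\theta)m^2/4\le m^2/2$. Since $T^2=4U/(1-U)^2$ and $(1-U)^2\ge1-m^2$,
$$(1-m^2)T^2<(1+\theta)m^2. \tag{A.11}$$
Recall that $b^2+\omega^2=1-m^2$. By (A.5),
$$(\omega V-bW)^2=(1-m^2)T^2-(bV+\omega W)^2<\theta m^2.$$
Hence $\theta>0$, so that $\omega<1/2$. It also follows that
$$(1-m^2)V=b(bV+\omega W)+\omega(\omega V-bW)\ge m(b-\omega\sqrt\theta).$$
On the other hand, (A.4), (A.5) and (A.11) give
$$(1-m^2)V\le m\lambda\Big\{\frac{1+v}{4k}+\frac{k(1+\theta)(1-v)}2\Big\}.$$
Compare these two bounds and multiply by $k/(m\lambda)$. Using $bk/\lambda=k^2+vs^2$ and $k/\lambda\le1/\varrho$, we obtain
$$\frac{1+v}4-\frac{s^2(1-v)}2\le\frac{k^2\theta(1-v)}2+\frac{\omega\sqrt\theta}{\varrho}. \tag{A.12}$$

By (A.8), $s^2<1-1/(4v)$. So the left side of (A.12) exceeds $\frac{3v}4+\frac1{8v}-\frac38$.

For the right side, note that $k^2s^2/(2-s^2)<3/16$, because $16k^4-13k^2+3>0$. Thus $k^2\theta\le\frac3{16}(1-4\omega^2)$, and (A.8) gives $\theta\le\frac{3v}4(1-4\omega^2)$. Since $\omega^2(1-4\omega^2)\le1/16$ and $\varrho^2\ge3/4$,
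$$\frac{\omega\sqrt\theta}{\varrho}\le\frac{\sqrt v}4\le\frac{3v}{16}+\frac1{12}.$$
So the right side is at most $\frac{17}{96}+\frac{3v}{32}$, and (A.12) implies
$$\frac{21v}{32}+\frac1{8v}<\frac{53}{96}.$$
This is impossible, since the left side is at least $\sqrt{21}/8>53/96$. ∎

### A.4. Proof of Lemma 2.3

Fix $r\in(0,\pi/2)$, and write $G=G_u(r)$, $H=H_u(r)$ and $\sigma=\sigma(x_r(u))$. If $k^2\le1/3$, then $H\le2G$ for every $u$ by (A.8), and we are done. Assume $k^2>1/3$.

On a meridian with $H>2G$, relations (A.4), (A.6) and (A.7) give
$$\tilde y^2-k^2\le2s\sigma,\qquad \tilde y^2-k^2\le2Y^2+2\psi\sqrt{1-\psi^2}\,sY\le2Y^2+sY.$$
Divide by $\tilde y+k\ge y+k\ge2k>1$, and recall that $Y^2=G(y+k)$. It follows that on every meridian
$$H\le\max\{2G,\sqrt3\,s\sigma\},\qquad H\le2G+s\sqrt G. \tag{A.13}$$

Suppose first that $-\langle\ell,\nu\rangle\ge s/(4\sqrt n)$ for every unit $\ell\in K^\circ$. The vector $x_r-hP(x_r)$ lies in $K^\circ$ and has norm $\sigma$, so $G\ge hy-k\ge s\sigma/(4\sqrt n)$. The first bound in (A.13) gives $H\le4\sqrt{3n}\,G\le7\sqrt n\,G$.

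Otherwise some unit $\ell\in K^\circ$ has $c:=-\langle\ell,\nu\rangle<s/(4\sqrt n)$, and in particular $c^2<1/32$. By (2.1), $\sigma\ge s\langle\ell,u\rangle_+-c$. Hence
$$(\mathsf E\sigma^2)^{1/2}\ge s\sqrt{\frac{1-c^2}{2n}}-c\ge\frac{0.44\,s}{\sqrt n}.$$
Since $G\ge k(1/h-1)\ge k\sigma^2/2$, we get $\mathsf EG\ge s^2/(25n)$. The second bound in (A.13) now gives
$$\mathsf EH\le2\,\mathsf EG+s\sqrt{\mathsf EG}\le(2+5\sqrt n)\,\mathsf EG\le7\sqrt n\,\mathsf EG.\qquad∎$$

### A.5. Proof of Lemma 2.4

Let $\varphi_\pm(z)=(\pm\nu+\eta z)/\sqrt{1+\eta^2|z|^2}$. Then $\varphi_+(z)\in\mathcal A_\eta$ exactly when $z\in A$, and $\varphi_-(z)\in\mathcal A_\eta$ exactly when $z\in B$. Also $|\varphi_\pm(z)-\varphi_\pm(z')|/\eta\to|z-z'|$ uniformly on bounded sets. Since $\nu\in\mathcal A_\eta$ and $B\ne\emptyset$,
$$|P(x)-\nu|\le2|x-\nu|,\qquad|P(-x)+\nu|\le2|x-\nu|+O(\eta). \tag{A.14}$$
Suppose $(x_\eta-\nu)/\eta\to z$. Compactness and the uniqueness of Euclidean projections give
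$$\frac{P(x_\eta)-\nu}{\eta}\to\Pi_Az,\qquad\frac{P(-x_\eta)+\nu}{\eta}\to\Pi_B(-z).$$
Twice the risk reduction $\mathsf R(\nu,\delta)-\mathsf R(\nu,P(\delta))$ equals
$$\varepsilon\,\mathsf E\{|X_\eta-\nu|^2-|P(X_\eta)-\nu|^2\}-(1-\varepsilon)\,\mathsf E\{|X_\eta-\nu|^2-|P(-X_\eta)+\nu|^2\}.$$
Divide by $\eta^2$. By the extended continuous mapping theorem, (A.14) and uniform integrability, the result tends to $\varepsilon\mathsf E\Delta_A(Z)-(1-\varepsilon)\mathsf E\Delta_B(Z)<0$. ∎

In applying the lemma we use the following fact. If $\Pi_Cz$ is the orthogonal projection of $z$ on a hyperplane $\{\langle a,\cdot\rangle=c\}$, then
$$\Delta_C(z)=(\langle a,z\rangle^2-c^2)/|a|^2. \tag{A.15}$$

### A.6. Proof of Theorem 3.1

**Sufficiency.** By unimodality, $\{t:f(x_t(u))>\zeta\}$ is an interval with endpoints $0$ and $r(u,\zeta)$. Now $-x_t(u)=x_{\pi-t}(-u)$ and $f$ is symmetric. Polar coordinates and Fubini's theorem therefore give
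$$\mathsf R(\nu,\delta)-\mathsf R(\nu,P(\delta))=\int\!\!\int_0^\infty\{\varepsilon I_u-(1-\varepsilon)J_u\}\big(r(u,\zeta)\big)\,d\zeta\,du. \tag{A.16}$$
Symmetry is not needed here when $\varepsilon=1$. Put $q=\varepsilon_p/(1-\varepsilon_p)$. By Lemmas 2.1 and 2.2, the integrand is at least $\{\varepsilon-(1-\varepsilon)q\}I_u$, which is nonnegative for $\varepsilon\ge\varepsilon_p$.

If $\mathcal A\ne\mathbb S$, the meridians not contained in $\mathcal A$ form a nonempty open set. On each of them $I_u>0$ on some interval, by Lemma 2.1. If $f$ decreases strictly, $r(u,\zeta)$ lies in that interval for a set of $\zeta$ of positive measure. This proves strictness.

**Necessity for $p=2$.** Let $\mathcal A$ be a semicircle with endpoint $\nu$, and let $f$ be uniform on $\{\langle x,\nu\rangle>0\}$. For $t<\pi/2$, we have $G=H=0$ on one meridian and $G=H=1-\cos t$ on the other. So (A.16) is a positive multiple of $2\varepsilon-1$.

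**Necessity for $p\ge3$.** Put $v=n/(n+2)$ and let $\lambda>0$ be small. In Lemma 2.4 take
$$A=\{z_1+\lambda(1-v)|z_2|\le0,\ \ z_1+\lambda|z_2|\le\lambda v\},\qquad B=\{z_1+\lambda|z_2|\le-\lambda v\}.$$
Let $0\le\xi\le1$. The projection of $\xi e_2$ on the half-space $\{z_1+\lambda(1-v)z_2\le0\}$ lies in $A$. Its projection on $\{z_1+\lambda z_2\le-\lambda v\}$ lies in $B$ when $\xi\ge\lambda^2v$; for smaller $\xi$ we have $\Pi_B(\xi e_2)=-\lambda ve_1$. By (A.15) and symmetry, as $\lambda\to0$,
$$\lambda^{-2}\Delta_A(\xi e_2)\to(1-v)^2\xi^2,\qquad\lambda^{-2}\Delta_B(\xi e_2)\to\xi^2-v^2$$
uniformly for $|\xi|\le1$.

Let $\xi$ be symmetric, with $|\xi|$ of density $nt^{n-1}$ on $[0,1]$. Then $\mathsf E\xi^2=v$, and
$$\frac{\mathsf E\Delta_B(\xi e_2)}{\mathsf E\Delta_A(\xi e_2)}\longrightarrow\frac{v-v^2}{(1-v)^2v}=\frac{p+1}2 .$$
Given $\varepsilon<\varepsilon_p$, fix $\lambda$ so that this ratio exceeds $\varepsilon/(1-\varepsilon)$.

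Let $Z$ be uniform on $\{tu:0\le t\le1,\ u\in U\}$, where $U$ is a symmetric open neighbourhood of $\{\pm e_2\}$. As $U$ shrinks, $Z$ tends in law to $\xi e_2$. Since $\Delta_A$ and $\Delta_B$ are continuous, Lemma 2.4 applies for small $U$. The corresponding densities $f_\eta$ are symmetric and unimodal. ∎

### A.7. Proof of Theorem 4.1

**(i) The upper bound.** Clearly $O_p^{\rm F}\le O_p^{\rm rot}$. For rotationally symmetric $f$, the radius $r(u,\zeta)$ in (A.16) does not depend on $u$. Lemmas 2.1 and 2.3 give $\mathsf EJ_u\le7\sqrt n\,\mathsf EI_u$ on $[0,\pi]$. Hence $O_p^{\rm rot}\le7\sqrt n$.

**(ii) The weight $1/2$ is not safe.** Let $Z$ be standard normal in $\mathbb R^n$, $n\ge2$, and take
$$A=\{z_1\le0,\ z_1+\lambda|z_2|\le\lambda\},\qquad B=\{z_1+\lambda|z_2|\le-\lambda\}.$$
Fix $z$ with $|z_2|\notin\{0,1\}$ and let $\lambda$ be small. If $z_1<0$, then $\Delta_A=\Delta_B=0$. If $z_1>0$, then (A.15) gives
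$$\Delta_B=\frac{(z_1+\lambda|z_2|)^2-\lambda^2}{1+\lambda^2},$$
while $\Delta_A=z_1^2$ for $|z_2|<1$ and $\Delta_A=\Delta_B$ for $|z_2|>1$. Thus, almost everywhere,
$$(\Delta_B-\Delta_A)/\lambda\to2(z_1)_+|z_2|\,\mathbf 1\{|z_2|<1\}.$$

For both sets, boundary points $x$ satisfy $|x_1|\le\lambda(1+|x_2|)$. Their outer normals $N$ lie in the plane of $e_1,e_2$ and satisfy $|N_2|\le\lambda N_1$. So both projections of $z$ equal $z-(z_1)_+e_1+O(\lambda(1+|z|))$, and $|\Delta_B-\Delta_A|/\lambda=O(1+|z|^2)$.

By dominated convergence, $\mathsf E\Delta_B>\mathsf E\Delta_A$ for small $\lambda$. Lemma 2.4 shows that $\varepsilon=1/2$ is not safe, so $O_p^{\rm F}>1$.

**(iii) High dimensions.** Write $z=(z_1,z')$. For $0<a<M$, put $\lambda=(M-a)/(2M)$ and take
$$A=\{z_1+\lambda|z'|\le0,\ \ z_1+|z'|/2\le a/2\},\qquad B=\{z_1+|z'|/2\le-a/2\}.$$
We use two choices, in both of which $Z$ has identity covariance:

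- (a) $Z$ is uniform on the ball of radius $M=\sqrt{n+2}$, and $a=M-2$.
- (b) $Z$ is standard normal, $M=\sqrt n+2\sqrt{\log n}$ and $a=\sqrt n-2\sqrt{\log n}$.

If $|z|\le M$, the projection of $z$ on the cone $\{z_1+\lambda|z'|\le0\}$ has norm at most $M$, and hence lies in $A$. Then $\Delta_A(z)$ is the squared distance to that cone, which is at most $(z_1+\lambda|z'|)^2$. Therefore
$$\mathsf E\Delta_A(Z)\le1+\frac{(M-a)^2}4+\mathsf E|Z|^2\mathbf 1\{|Z|>M\}.$$
This bound equals $2$ in case (a). In case (b) it is $4\log n+O(1)$, by Cauchy–Schwarz and the Gaussian concentration bound $\Pr(|Z|>M)\le n^{-2}$.

If $|z_1|<a/2<|z'|$, then $z\notin B$ and $\Pi_Bz$ is not the apex of $B$. So (A.15) gives
$$\Delta_B(z)=\tfrac45\{(z_1+|z'|/2)^2-a^2/4\}.$$
In both cases the complementary event has probability exponentially small in $n$, and on it both sides are $O(n+|z|^2)$. Hence
$$\mathsf E\Delta_B(Z)=\frac{n+3-a^2}{5}+o(1).$$
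This is asymptotic to $\frac45\sqrt n$ in case (a) and to $\frac45\sqrt{n\log n}$ in case (b). Lemma 2.4 now gives the two lower bounds. ∎
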